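# A Short Proof of Label Differential Privacy for Double Randomized Response

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit double randomized response, the mechanism of Busa-Fekete, Muñoz Medina, Syed and Vassilvitskii (2023) for releasing training data whose features are correlated with a private label. Their main theorem bounds its privacy loss in terms of the noise level and the quality of a synthetic feature generator. We prove this theorem in a few lines, with the same hypotheses and constants, by comparing the real user to one whose features are already synthetic. We then find the best bound that holds uniformly over Rényi orders. Finally, we give a short proof of a stronger form of their guarantee against label inference attacks.

## 1. Introduction

We are interested in how a user can hand a labeled example to a learner without disclosing the label. Randomizing the label alone may not be enough, since the features can give it away. For example, if a clinic publishes blood tests together with noisy diagnoses, a reader may ignore the diagnoses and recover them from the tests.

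Busa-Fekete et al. (2023) address this with *double randomized response*. With probability $\lambda$, the mechanism replaces the label with a uniform choice among the $k$ labels. Independently and with the same probability, it replaces the features with synthetic ones. Their main result (their Theorem 7.1) says that if each true class-conditional feature distribution has Rényi divergence at most $\Delta$ from its synthetic counterpart, then the privacy loss is at most

$$2\log\left(1+\frac{(1-\lambda)k}{\lambda}\right)+\Delta .$$

The published proof estimates the likelihood ratio between two labels directly. That ratio can be unbounded, so the proof must treat its small and large values separately.

**Our contributions.** We avoid estimating this ratio by introducing an imaginary user who has the real user's label but draws her features from the generator. Passing to this user costs at most $\Delta$, by post-processing. For her, both halves of the mechanism behave like ordinary randomized response, which accounts for the logarithmic term. Specifically:

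- We prove the main theorem at full strength, for both static and conditional features (Theorem 5.1). Appendix A contains the whole argument, including proofs of the two standard facts it uses.
- As a separate refinement, we improve the dependence on $\Delta$ and show that the improved bound is optimal among bounds that do not depend on the order (Theorem 5.2).
- We derive the label inference guarantee of Busa-Fekete et al. from the same two facts, with a stronger conclusion (Theorem 6.1).

## 2. Related Work

Randomized response goes back to Warner (1965), and label differential privacy to Chaudhuri and Hsu (2011). Wu et al. (2023) studied attacks that recover private labels from public features. Busa-Fekete et al. (2023) responded with the conditional-features definition and the mechanism considered here. Sekiguchi et al. (2025) later revisited that definition.

The only earlier proof of the main theorem that we know is the original (Busa-Fekete et al., 2023, Appendix E). It uses three lemmas and a corollary: it splits the feature space at a likelihood-ratio threshold, changes measure on one part, and adds the divergences of the two output coordinates. As printed, it also has a gap. The display leading to its Eq. (17) expands the logarithm of the sum of the two parts as a sum of logarithms. Our proof makes no such split, and it confirms the theorem as stated.

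Transferring a privacy guarantee from one data distribution to a nearby one is a known idea, and it is the closest precedent for our argument. Song et al. (2017, Section 2.3) and Kawamoto and Murakami (2019, Theorem 3) do this under two-sided max-divergence bounds, and pay for the approximation twice. Pierquin et al. (2024, Appendix A.4) give a Rényi version through Hölder's inequality. Here the hypothesis controls only one direction of the divergence, at one order. This is enough because every output distribution of the mechanism contains a common component, a *privacy blanket* in the terminology of Balle et al. (2019), so only one side of the comparison has to be replaced. Mixing with a dominating reference distribution is also used in locally private sampling (see, e.g., Asoodeh, 2026).

Our label inference bound uses the probability preservation inequality of Mironov (2017, Proposition 10). Balle et al. (2022, Section VII) use similar reasoning to bound the success probability of reconstruction attacks. We apply it to the event that the attack fails.

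## 3. Preliminaries

Features lie in a measurable space $\mathcal X$, and labels lie in $\mathcal Y=\{1,\dots,k\}$ with $k>1$. A distribution $P$ on $\mathcal X\times\mathcal Y$ has label marginal $P_{\mathcal Y}$ and class-conditional feature distributions $P_{\mathcal X|y}$. We write $f_P(y)$ for a random draw from $P_{\mathcal X|y}$, and $I_z$ for the point mass at $z$.

For measures $Q,R$ and $t>0$, the notation $Q\preceq tR$ means that $Q(E)\le tR(E)$ for every event $E$. Equivalently, the densities satisfy this inequality almost everywhere, so such bounds multiply under products of measures. Inside $\preceq$ or a divergence, a random variable stands for its distribution.

**Definition 3.1** (Rényi divergence). If $Q$ and $R$ have densities $q$ and $r$ with respect to a common measure, then for $\alpha>1$

$$D_\alpha(Q\|R)=\frac1{\alpha-1}\log\int\frac{q^\alpha}{r^{\alpha-1}},$$

where $0/0=0$ and $a/0=\infty$ for $a>0$.

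**Fact 3.2.** *Let $\alpha>1$.*

*(a) (Post-processing.) If $g$ is a random function whose randomness is independent of its input, then $D_\alpha(g(Z)\|g(Z'))\le D_\alpha(Z\|Z')$.*

*(b) (Domination.) If $Q,R,S$ are distributions and $S\preceq tR$, then $D_\alpha(Q\|R)\le D_\alpha(Q\|S)+\log t$.*

Part (a) is the data processing inequality (van Erven and Harremoës, 2014). Part (b) is a limiting case of the weak triangle inequality (Mironov, 2017).

## 4. Privacy Definitions

A *mechanism* $M$ is a random function from labeled examples to labeled examples. We use three definitions from Busa-Fekete et al. (2023). The first holds the features fixed while the label changes.

**Definition 4.1** (Static features). $M$ is *$(\alpha,\varepsilon)$-label Rényi differentially private* if

$$D_\alpha\big(M(x,y)\,\|\,M(x,y')\big)\le\varepsilon\qquad\text{for all }x,y,y'.$$

The second lets the features change with the label, so it also counts what they reveal.

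**Definition 4.2** (Conditional features). $M$ is *$(\alpha,\varepsilon,P)$-label Rényi differentially private* if

$$D_\alpha\big(M(f_P(y),y)\,\|\,M(f_P(y'),y')\big)\le\varepsilon\qquad\text{for all }y,y'.$$

The third measures how well an attacker can guess the training labels.

**Definition 4.3** (Expected attack utility). Fix a loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$. Draw $n$ independent examples $(x_i,y_i)$ from $P$ and apply $M$ independently to each. An *attack* is a random function that maps the $n$ outputs to guesses $\hat y_1,\dots,\hat y_n$. We say that $M$ has *$(\tilde\varepsilon,P)$-expected attack utility* if every attack satisfies

$$\mathrm E\left[\frac1n\sum_{i=1}^n\ell(y_i,\hat y_i)\right]\ge1-\tilde\varepsilon .$$

## 5. Guaranteeing the Privacy of Double Randomized Response

We now state the mechanism, which is Mechanism 2 of Busa-Fekete et al. (2023), and its guarantee.

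> **Mechanism 1** Double randomized response
>
> **Given:** $\lambda\in[0,1]$ and synthetic feature distributions $\hat P_{\mathcal X|1},\dots,\hat P_{\mathcal X|k}$.
>
> **Input:** $(x,y)$.
>
> 1. With probability $1-\lambda$, set $\tilde y=y$. Otherwise draw $\tilde y$ from the uniform distribution $U$ on $\mathcal Y$.
> 2. Independently, with probability $1-\lambda$, set $\tilde x=x$. Otherwise draw $\tilde x$ from $H=\frac1k\sum_{j=1}^k\hat P_{\mathcal X|j}$.
>
> **Output:** $(\tilde x,\tilde y)$.

The guarantee is vacuous at $\lambda=0$, so we assume $\lambda>0$ and write

$$c=1+\frac{(1-\lambda)k}{\lambda}.$$

**Theorem 5.1** (Busa-Fekete et al., 2023, Theorem 7.1). *Let $\alpha>1$, and suppose that $D_\alpha(P_{\mathcal X|y}\|\hat P_{\mathcal X|y})\le\Delta$ for every $y\in\mathcal Y$. Then, for every*

$$\varepsilon\ge2\log c+\Delta,$$

*Mechanism 1 is both $(\alpha,\varepsilon)$-label Rényi differentially private and $(\alpha,\varepsilon,P)$-label Rényi differentially private.*

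The proof in Appendix A explains each term. One $\log c$ comes from $I_y\preceq kU$, the other comes from $\hat P_{\mathcal X|y}\preceq kH$, and $\Delta$ is the cost of exchanging real features for synthetic ones at the input.

This exchange is charged in full, although the mechanism sometimes discards its input features. The next result recovers the difference. It is not needed for Theorem 5.1.

**Theorem 5.2.** *Under the hypotheses of Theorem 5.1, Mechanism 1 is $(\alpha,\varepsilon^*,P)$-label Rényi differentially private, where*

$$\varepsilon^*=\log c+\log\big(1+(c-1)e^\Delta\big).$$

*No smaller function of $k$, $\lambda$ and $\Delta$ gives a valid guarantee for all $\alpha>1$.*

We have $\varepsilon^*\le2\log c+\Delta$, with equality exactly when $\Delta=0$. In particular, the factor 2 in Theorem 5.1 cannot be reduced, even for a perfect generator.

## 6. Limiting Label Inference Attacks

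Privacy with conditional features forces every attacker to make mistakes. Write $p^*=\max_yP_{\mathcal Y}(y)$ and $\ell^*=\min_{y\ne\hat y}\ell(y,\hat y)$.

**Theorem 6.1.** *Let $\alpha>1$ and $\varepsilon\ge0$. Every $(\alpha,\varepsilon,P)$-label Rényi differentially private mechanism has $(1-\gamma\ell^*,P)$-expected attack utility, where*

$$\gamma=e^{-\varepsilon}(1-p^*)^{\frac{\alpha}{\alpha-1}}.$$

*Moreover, for every $\delta\in(0,1)$,*

$$\gamma\ge e^{-\varepsilon}\delta^{\frac1{\alpha-1}}(1-p^*)-(k-1)\delta. \tag{1}$$

Theorem 5.2 of Busa-Fekete et al. (2023) is the same guarantee with the right side of (1) in place of $\gamma$, so it follows from Theorem 6.1. Their parameter $\delta$ comes from a conversion to approximate differential privacy, which our proof does not need.

## 7. Conclusion

We have shown that the privacy of double randomized response follows from one substitution of synthetic features for real ones, together with the usual pointwise bound for randomized response. The same elementary facts also give the guarantee against label inference attacks. Our refined privacy bound is tight as $\alpha\to\infty$; we have not determined the exact worst-case loss at each fixed order.

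## References

S. Asoodeh. The role of dependence in locally private multi-sampling. arXiv:2612.00407, 2026.

B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. In *CRYPTO*, 2019.

B. Balle, G. Cherubin, and J. Hayes. Reconstructing training data with informed adversaries. In *IEEE Symposium on Security and Privacy*, 2022.

R. Busa-Fekete, A. Muñoz Medina, U. Syed, and S. Vassilvitskii. Label differential privacy and private training data release. In *ICML*, PMLR 202:3233–3251, 2023.

K. Chaudhuri and D. Hsu. Sample complexity bounds for differentially private learning. In *COLT*, 2011.

Y. Kawamoto and T. Murakami. Local distribution obfuscation via probability coupling. arXiv:1907.05991, 2019.

I. Mironov. Rényi differential privacy. In *IEEE Computer Security Foundations Symposium*, 2017.

C. Pierquin, A. Bellet, M. Tommasi, and M. Boussard. Rényi Pufferfish privacy: General additive noise mechanisms and privacy amplification by iteration via shift reduction lemmas. In *ICML*, 2024.

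H. Sekiguchi, S. Takagi, S. Hasegawa, M. Matsumoto, and M. Oguchi. Label differential privacy can release unexpected leakage. In *Theory and Practice of Differential Privacy*, 2025.

S. Song, Y. Wang, and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. In *SIGMOD*, 2017.

T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 60(7):3797–3820, 2014.

S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 60(309):63–69, 1965.

R. Wu, J. P. Zhou, K. Q. Weinberger, and C. Guo. Does label differential privacy prevent label inference attacks? In *AISTATS*, PMLR 206:4336–4347, 2023.

## A. Proof of Theorem 5.1

Let $M$ be Mechanism 1. On a fixed label $y$ and features drawn from any distribution $Q$, its output has distribution

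$$\big((1-\lambda)Q+\lambda H\big)\times\big((1-\lambda)I_y+\lambda U\big). \tag{2}$$

*Conditional features.* Fix $y,y'$ and let $\hat X\sim\hat P_{\mathcal X|y}$. Since $\hat P_{\mathcal X|y}\preceq kH$, $I_y\preceq kU$ and $(1-\lambda)k+\lambda=c\lambda$, Eq. (2) gives

$$M(\hat X,y)\;\preceq\;c^2\,(\lambda H\times\lambda U)\;\preceq\;c^2\,M(f_P(y'),y').$$

Apply Fact 3.2(b), and then Fact 3.2(a) with $g=M(\cdot,y)$:

$$
\begin{aligned}
D_\alpha\big(M(f_P(y),y)\,\|\,M(f_P(y'),y')\big)
&\le D_\alpha\big(M(f_P(y),y)\,\|\,M(\hat X,y)\big)+2\log c\\
&\le D_\alpha\big(P_{\mathcal X|y}\,\|\,\hat P_{\mathcal X|y}\big)+2\log c\;\le\;\varepsilon .
\end{aligned}
$$

*Static features.* The distributions (2) of $M(x,y)$ and $M(x,y')$ have the same first factor, and both second factors lie between $\lambda U$ and $c\lambda U$. Hence $M(x,y)\preceq c\,M(x,y')$. Fact 3.2(b) with $S=Q=M(x,y)$ bounds the divergence by $\log c\le\varepsilon$. ∎

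For completeness, we also prove the two standard facts.

*Proof of Fact 3.2.* (a) We may assume that the right side is finite, so the law of $Z$ has a density $\rho$ with respect to the law of $Z'$. For every event $E$,

$$\Pr[g(Z)\in E]=\mathrm E\big[\rho(Z')\,\mathbf 1\{g(Z')\in E\}\big].$$

Thus the likelihood ratio of $g(Z)$ to $g(Z')$, evaluated at $g(Z')$, is $\mathrm E[\rho(Z')\mid g(Z')]$. By Jensen's inequality, its $\alpha$th moment is at most $\mathrm E[\rho(Z')^\alpha]$, which is the claim.

(b) The densities satisfy $s\le tr$, so $q^\alpha/r^{\alpha-1}\le t^{\alpha-1}q^\alpha/s^{\alpha-1}$. Integrate and take logarithms. ∎

## B. Proof of Theorem 5.2

We use Radon's inequality: for $a,b,u,v\ge0$,

$$\frac{(a+b)^\alpha}{(u+v)^{\alpha-1}}\le\frac{a^\alpha}{u^{\alpha-1}}+\frac{b^\alpha}{v^{\alpha-1}}. \tag{3}$$

For $u,v>0$, this is convexity of $t\mapsto t^\alpha$ at the points $a/u$ and $b/v$, with weights proportional to $u$ and $v$. The other cases follow from the conventions of Definition 3.1.

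*Upper bound.* Put $C=1+(c-1)e^\Delta$ and fix $y,y'$. Let $p,\hat p,h$ be the densities of $P_{\mathcal X|y},\hat P_{\mathcal X|y},H$. Let $q$ and $q'$ be the densities of the released features under labels $y$ and $y'$. Then $q=(1-\lambda)p+\lambda h$, and

$$Cq'\ge C\lambda h=(1-\lambda)e^\Delta kh+\lambda h\ge(1-\lambda)e^\Delta\hat p+\lambda h.$$

By (3),

$$\int\frac{q^\alpha}{(Cq')^{\alpha-1}}\le(1-\lambda)e^{-(\alpha-1)\Delta}\int\frac{p^\alpha}{\hat p^{\alpha-1}}+\lambda\le1 .$$

So the released features have divergence at most $\log C$. The released labels have likelihood ratio at most $c$, and hence divergence at most $\log c$. The integral in Definition 3.1 factors over the product (2), so the total is at most $\log(cC)=\varepsilon^*$.

*Lower bound.* Take $\mathcal X=\{0,1,\dots,k\}$, uniform labels, and

$$P_{\mathcal X|y}=I_y,\qquad\hat P_{\mathcal X|y}=e^{-\Delta}I_y+(1-e^{-\Delta})I_0 .$$

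Then $D_\alpha(P_{\mathcal X|y}\|\hat P_{\mathcal X|y})=\Delta$ for every $\alpha$ and $y$. Under label 1, the output $(1,1)$ has probability

$$m=\left(1-\lambda+\frac{\lambda e^{-\Delta}}k\right)\left(1-\lambda+\frac\lambda k\right)>0.$$

Under label 2, it has probability $\lambda^2e^{-\Delta}/k^2=m/(cC)$. Keeping only this output in Definition 3.1 gives

$$D_\alpha\big(M(f_P(1),1)\,\|\,M(f_P(2),2)\big)\ge\varepsilon^*+\frac{\log m}{\alpha-1},$$

and the right side tends to $\varepsilon^*$ as $\alpha\to\infty$. ∎

## C. Proof of Theorem 6.1

Fix an attack and an index $i$, and let $G_y$ be the distribution of $\hat y_i$ when $y_i=y$. The guess is obtained from $M(f_P(y),y)$ by generating the other $n-1$ outputs and running the attack. This procedure does not depend on $y$, so Fact 3.2(a) gives $D_\alpha(G_1\|G_y)\le\varepsilon$ for all $y$.

Define two distributions on $\mathcal Y\times\mathcal Y$ by

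$$V(y,z)=P_{\mathcal Y}(y)G_1(z),\qquad W(y,z)=P_{\mathcal Y}(y)G_y(z),$$

and let $E=\{(y,z):y\ne z\}$. Then $W(E)=\Pr[\hat y_i\ne y_i]$, while $V(E)=1-\sum_zP_{\mathcal Y}(z)G_1(z)\ge1-p^*$. Applying Fact 3.2(a) to the indicator of $E$ and dropping the term for its complement, we get

$$\frac{V(E)^\alpha}{W(E)^{\alpha-1}}\le e^{(\alpha-1)D_\alpha(V\|W)}=\sum_yP_{\mathcal Y}(y)\,e^{(\alpha-1)D_\alpha(G_1\|G_y)}\le e^{(\alpha-1)\varepsilon}.$$

Hence $\Pr[\hat y_i\ne y_i]\ge\gamma$, and so $\mathrm E[\ell(y_i,\hat y_i)]\ge\gamma\ell^*$. Averaging over $i$ proves the first claim.

It remains to check (1). If $\delta\le1-p^*$, the first term on its right side is at most $\gamma$. If $\delta>1-p^*$, that term is less than $\delta$, so the right side is negative. ∎
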